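# One Binary Variable Can Capture a Factor: Exact Likelihood Asymptotics for Generalized Factor Models with a Few Discrete Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Likelihood criteria for factor analysis of mixed-type data fit more factors than the data clearly contain. In this article, we ask what such an extra factor fits. We consider $n$ individuals and $p$ variables with $p/n\to\gamma\in(0,\infty)$ and bounded pervasive factors. A fixed number of variables are binary, binomial or Poisson, and the rest are normal with known variances. We obtain the exact first-order limit of the log-likelihood gained by one extra factor. Above a critical value of $\gamma$, the joint maximum likelihood fit has the same limits as principal component analysis. Below it, the discrete variables distort the extra factor, although their proportion tends to zero. For a single balanced binary variable independent of all other data, we solve the problem explicitly. The critical ratio is about $2.289$. Below it, a superfluous factor reproduces this variable almost perfectly, and half of its scores collapse to zero. For $\gamma\le1.57$, the same variable raises the strength needed to recover a weak normal factor from $\sqrt\gamma$ to $\sqrt{2\gamma}$. The effects persist, up to a small error, under large fixed parameter bounds. With one discrete variable, we also find the minimal penalty for consistently selecting the number of factors from a fixed range.

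**KEYWORDS:** Generalized factor model; Joint maximum likelihood; Mixed type of data; Number of factors; Phase transition; Weak factor

## 1. Introduction

Large tables of continuous measurements often include a few discrete columns, such as sex or disease status. The generalized factor model (GFM) of Liu et al. (2023) analyzes all columns together. Each variable has its own exponential family, and factors and loadings are estimated by maximizing the conditional likelihood. The number of factors is chosen by comparing penalized maxima, following Bai and Ng (2002). This comparison involves factors that are weak or superfluous.

For normal variables, such factors are well understood, because the fit is principal component analysis (PCA). A superfluous factor gains about $(\sqrt n+\sqrt p)^2/2$ in log-likelihood. A weak factor is partly recovered exactly when its squared loadings sum to more than $\sqrt\gamma$, in units of the noise variance (Baik, Ben Arous, and Péché 2005; Paul 2007; Onatski 2012).

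Less is known for other types. Inferential theory takes the number of factors as given and assumes that they dominate the noise (Wang 2022; Liu et al. 2023; Huang and Gu 2026). Under the parameter bounds of Chen, Li, and Zhang (2019), Chen and Li (2022) showed that a superfluous factor gains $O_p(n\vee p)$. They asked for a refinement that reflects the ratio of the two dimensions. Grant, Jagannath, and Ko (2025) derived exact limits for symmetric rank-one models whose fitted entries are confined to order $n^{-1/2}$. There the distribution of the data matters only through Fisher-type information parameters. On the other hand, Song et al. (2018) observed numerically that binary loadings can diverge when binary and quantitative data are fitted jointly.

A simple experiment motivates our question. Append one column of fair coin flips to a large normal dataset, and fit a GFM with one factor beyond the pervasive ones. Does the new column matter? An appended column of normal noise would not. The coin does. For instance, let $p=n$, and let the data contain a weak factor of strength $1.4$. PCA explains $28.6\%$ of the variance of that factor in the limit. Once the coin is appended, the likelihood maximizer explains none of it.

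In this article, we give an exact theory of this phenomenon for a fixed number of discrete variables and proportional $n$ and $p$. There are three difficulties: (i) the relevant loadings may diverge, so the likelihood cannot be expanded; (ii) the maximized logistic likelihood is discontinuous in the factor space; (iii) the optimization is nonconvex, so a Gaussian comparison gives only an upper bound. We handle the first two with a coupling argument and the third with a contracting iteration on a convex cone.

The closest mathematical work is that of Montanari and Richard (2016) on nonnegative PCA. They found the value $\sqrt p+\sqrt{n/2}$ for the sign-constrained singular value, which appears in our explicit solution. We also follow their strategy of matching a comparison bound with an iteration. In our problem no sign constraint is imposed. The likelihood decides whether to adopt one, and we must rule out every intermediate choice.

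Section 2 sets up the problem and Section 3 states the results. Section 4 evaluates the formulas, and Section 5 discusses their scope. All proofs are in the supplementary materials at the end.

## 2. Model and Estimation

### 2.1. Model

Individual $i$ has factors $\mathbf h_i\in\mathbb R^q$. Write $\boldsymbol\kappa_i=(1,\mathbf h_i^T)^T$, and let $\mathbf K=(\mathbf 1,\mathbf H)$ have rows $\boldsymbol\kappa_i^T$. Given the factors, all observations are independent.

Variables $j\le m$ are discrete. Each is binomial, which includes binary, or Poisson, with natural parameter $\mu_j+\mathbf b_j^T\mathbf h_i$. Its negative log-probability at natural parameter $\theta$ is
$$\lambda_j(x,\theta)=\nu_j(\theta)-x\theta+\text{(a function of }x)\ge0,$$
where $\nu_j(\theta)=N_j\log(1+e^\theta)$ or $e^\theta$.

Variables $j>m$ are normal with known noise variances, which we rescale to one:
$$x_{ij}=\mu_j+\mathbf b_j^T\mathbf h_i+a_jf_i+\varepsilon_{ij}.\tag{1}$$
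The $f_i$ and $\varepsilon_{ij}$ are independent $N(0,1)$ variables, independent of $\mathbf H$ and the discrete data. We call $\mathbf f=(f_i)$ the weak factor and $\omega=\sum_ja_j^2$ its strength. When $\omega=0$, the model has exactly $q$ factors. Let $\mathbf B$ and $\mathbf a$ collect $\mathbf b_j^T$ and $a_j$ for $j>m$.

### 2.2. Estimation

A fit with $k$ factors is an $n\times p$ matrix $\Theta$ whose columns lie in a $(k+1)$-dimensional space $\mathcal S$ containing $\mathbf 1$. Put
$$l(\Theta)=-\frac12\sum_i\sum_{j>m}(x_{ij}-\theta_{ij})^2-w\Lambda(\Theta),\qquad 
\Lambda(\Theta)=\sum_i\sum_{j\le m}\lambda_j(x_{ij},\theta_{ij}),\tag{2}$$
and let $L_k$ be the supremum of $l$ over fits with $k$ factors. For $w=1$, (2) is the conditional log-likelihood of the GFM up to a constant. We allow any fixed $w>0$, which amounts to using working variances $w$ times the true ones.

The supremum need not be attained. We therefore let $\widehat\Theta$ be any fit with $q+1$ factors such that $l(\widehat\Theta)\ge L_{q+1}-o_p(n)$. As usual, its factors are normalized to have sample mean zero and identity sample covariance. Let $\widehat{\mathcal S}$ be its space, and let $P_{\mathcal S}$ denote orthogonal projection. We study three quantities:

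- the *extra factor* $\widehat{\mathbf u}\in\widehat{\mathcal S}$, defined by $\mathbf K^T\widehat{\mathbf u}=0$ and $\|\widehat{\mathbf u}\|^2=n$;
- the *recovery* of the weak factor, $\widehat R^2=\|P_{\widehat{\mathcal S}}\mathbf f\|^2/\|\mathbf f\|^2$;
- the *overfit* of the discrete variables, $\hat t=\mathcal E-\Lambda(\widehat\Theta)/n$.

Here $\mathcal E=\sum_{j\le m}\mathcal E_j$, and $\mathcal E_j=E\lambda_j(x_{ij},\mu_j+\mathbf b_j^T\mathbf h_i)$ is the conditional entropy of variable $j$.

### 2.3. Determining the Number of Factors

For a penalty $g(n,p)$ and a fixed $k_{\max}>q$, the criterion of Liu et al. (2023) is
$$\hat q=\arg\min_{0\le k\le k_{\max}}\{-L_k/(np)+k\,g(n,p)\}.\tag{3}$$

## 3. Asymptotical Theory

We use the following conditions.

**(C1) Factors.** The number $q\ge0$ is fixed. The $\mathbf h_i$ are iid from a fixed bounded distribution with nonsingular covariance.

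**(C2) Loadings.** For a constant $M$, $\sup_j(|\mu_j|+\|\mathbf b_j\|)\le M$ and $\lambda_{\min}(\mathbf B^T\mathbf B/p)\ge1/M$.

**(C3) Discrete variables.** Their number $m$, their types and their parameters are fixed.

**(C4) Dimension and weak factor.** $p/n\to\gamma\in(0,\infty)$, $\omega\ge0$ is fixed, and $\mathbf B^T\mathbf a=0$.

Conditions (C1) and (C2) make the first $q$ factors pervasive. The orthogonality in (C4) is the usual identification condition on loadings. None of the conditions restricts the fitted parameters.

Let $(\boldsymbol\kappa,\mathbf x)$ be a copy of $(\boldsymbol\kappa_i,x_{i1},\dots,x_{im})$, and let $Z\sim N(0,1)$ be independent of it. Let $\mathcal U$ contain all random variables $U$ with $EU^2\le1$, having any joint distribution with $(\boldsymbol\kappa,\mathbf x,Z)$. Define
$$\rho(U)=|E(ZU)|,\qquad J(U)=\sum_{j\le m}\Big\{\mathcal E_j-\inf_{\boldsymbol\beta,d}E\lambda_j(x_j,\boldsymbol\beta^T\boldsymbol\kappa+dU)\Big\}.$$
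Thus $J(U)\in[0,\mathcal E]$ is the gain from adding $U$ as a covariate for the discrete variables. For $0\le\rho\le1$, put
$$F(\rho)=\begin{cases}\frac12(\sqrt\gamma+\rho)^2,&\omega\rho\le\sqrt\gamma,\\[2pt] \frac12(1+\omega)(\rho^2+\gamma/\omega),&\omega\rho>\sqrt\gamma,\end{cases}
\qquad R^2(\rho)=\frac{\omega}{1+\omega}\Big(\rho^2-\frac{\gamma}{\omega^2}\Big)_+,$$
with $R^2(\rho)=0$ when $\omega=0$. Convergence of random quantities below is in probability.

**Theorem 1 (Likelihood gain).** Under (C1)–(C4),
$$\frac{L_{q+1}-L_q}{n}\to\Gamma:=\sup_{U\in\mathcal U}\{wJ(U)+F(\rho(U))\}.\tag{4}$$

For $m=0$, the limit is $F(1)$, the known value for PCA, whose recovery is $R^2(1)$. In general, $\rho$ measures how much of the extra factor remains free to follow the normal variables. The rest is spent on the discrete ones. To describe the outcome, define $\gamma_c$ by
$$\sqrt{\gamma_c}=\sup_{U\in\mathcal U:\,\rho(U)<1}\Big\{\frac{wJ(U)}{1-\rho(U)}-\frac{1+\rho(U)}2\Big\}_+.$$
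It does not depend on $\gamma$ or $\omega$.

**Theorem 2 (Phase transition).** Under (C1)–(C4), $\gamma_c$ is finite and the following hold.

(i) If $\gamma>\gamma_c$, then for every $\omega$ we have $\Gamma=F(1)$, $\hat t\to0$ and $\widehat R^2\to R^2(1)$. The empirical distribution of $\widehat{\mathbf u}$ converges weakly to $N(0,1)$.

(ii) If $\gamma<\gamma_c$, there are $\omega_1>\sqrt\gamma$ and $t_1>0$ such that, for every $\omega\le\omega_1$, we have $\Gamma>F(1)$, $P(\hat t\ge t_1)\to1$ and $\widehat R^2\to0$.

(iii) If variable $j$ is binary and $\delta_j=\inf_{\boldsymbol\beta}E\{(2x_j-1)\boldsymbol\beta^T\boldsymbol\kappa-Z\}_+^2$, then
$$\sqrt{\gamma_c}\ge\frac{w\mathcal E_j-\delta_j/2}{1-\sqrt{1-\delta_j}}.$$
For $w=1$, this bound is positive if $\mathcal E_j>1/4$. It is also positive, for any success probability, if $\mathbf b_j=0$.

Below $\gamma_c$, therefore, the likelihood misses some factors that PCA recovers. The condition $\mathcal E_j>1/4$ holds whenever the success probabilities lie in $[0.07,0.93]$. The quantity $\delta_j$ has the form of the separation boundary of Candès and Sur (2020) for logistic regression.

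**Theorem 3 (One balanced binary variable).** Assume (C1)–(C4), with $m=1$ and variable 1 binary with $\mu_1=0$ and $\mathbf b_1=0$. Then
$$\Gamma=\max\{F(1),\ w\log2+F(2^{-1/2})\},\qquad \sqrt{\gamma_c}=(2+\sqrt2)\,(w\log2-\tfrac14)_+.$$
If the first term in the maximum is strictly larger, the conclusions of Theorem 2(i) hold. If the second is strictly larger, then
$$\Lambda(\widehat\Theta)/n\to0,\qquad\|\widehat{\mathbf b}_1\|\to\infty,\qquad \widehat R^2\to R^2(2^{-1/2}),$$
and the empirical distribution of $\widehat{\mathbf u}$ converges weakly to the equal mixture of $N(0,2)$ and a point mass at zero.

For $w=1$, we obtain $\gamma_c=2.289\ldots$. Moreover, $F(1)-F(2^{-1/2})$ is nondecreasing in $\omega$ and equals $(1+\omega)/4$ for $\omega\ge\sqrt{2\gamma}$. Hence, for $w=1$ and $\gamma<(4\log2-1)^2/2=1.571\ldots$,
$$\widehat R^2\to\begin{cases}0,&\omega\le\sqrt{2\gamma},\\ \frac{\omega}{1+\omega}\big(\frac12-\frac{\gamma}{\omega^2}\big),&\sqrt{2\gamma}<\omega<4\log2-1,\\ \frac{\omega}{1+\omega}\big(1-\frac{\gamma}{\omega^2}\big),&\omega>4\log2-1.\end{cases}$$

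The standard response to diverging loadings is to bound the parameters (Chen, Li, and Zhang 2019). Let $L_k^A$ be the maximum of (2) when all factor vectors, loading vectors and intercepts have norm at most $A$, with no normalization imposed.

**Theorem 4 (Bounded parameters).** Assume (C1)–(C4). For every $\epsilon>0$ there is $A_0$ such that, for each fixed $A\ge A_0$, the following hold with probability tending to one. First, $L_k-L_k^A\le\epsilon n$ for $k=q,q+1$. Second, the values of $\hat t$ and $\widehat R^2$ at a constrained maximizer satisfy the applicable conclusions of Theorems 2 and 3 up to an error $\epsilon$.

**Theorem 5 (Minimal penalty).** Assume (C1)–(C4) with $\omega=0$. Let $g(n,p)\to0$ and $p\,g(n,p)\to g_0\in[0,\infty]$. If $g_0<\Gamma$, then $P(\hat q>q)\to1$. If $g_0>\Gamma$ and $m\le1$, then $P(\hat q=q)\to1$.

The consistency theorems of Chen and Li (2022) and Liu et al. (2023) require $g_0=\infty$. With one discrete variable, Theorem 5 replaces this by the exact constant.

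**Remark 1.** Lemma 5 below shows that $J(U)\le\{1+o(1)\}(1-\rho)$ as $\rho=\rho(U)\to1$, whereas $F'(1)\ge1+\sqrt\gamma$. For $w=1$, the PCA solution is thus always a local maximum of (4). The transition is a jump to a distant maximum, which explains why local expansions do not reveal it.

## 4. Numerical Illustration

Table 1 evaluates Theorem 3 for $w=1$. Its entries are limits computed from the formulas, not simulations.

**Table 1.** Effect of appending one column of fair coin flips.

| $\gamma$ | $\omega$ | Gain without coin | Gain with coin | Recovery without coin | Recovery with coin |
|---|---|---|---|---|---|
| 0.5 | 0 | 1.457 | 1.693 | 0 | 0 |
| 0.5 | 1 | 1.500 | 1.693 | 0.250 | 0 |
| 0.5 | 1.7 | 1.747 | 1.765 | 0.521 | 0.206 |
| 0.5 | 2 | 1.875 | 1.875 | 0.583 | 0.583 |
| 1 | 1.4 | 2.057 | 2.150 | 0.286 | 0 |
| 4 | 0 | 4.500 | 4.500 | 0 | 0 |

Akaike's penalty corresponds to $g_0=1+\gamma$. By Theorem 5, it is consistent for purely normal data whenever $\gamma\ne1$. With one coin, it overestimates $q$ with probability tending to one for all $\gamma\in[0.008,1.76]$.

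The weight also matters. Suppose the factors explain half the variance of each normal variable, and marginal variances are used as working variances. Then $w=2$, and $\gamma_c$ grows to $15.05$. Conversely, the coin is harmless for every $\gamma$ exactly when $w\le1/(4\log2)\approx0.36$.

## 5. Discussion

A single binary variable can decide what the last factor of a GFM fits. Large parameter bounds do not prevent this, while a small enough weight on the discrete variables does. A concentration of fitted scores at zero offers a possible diagnostic.

Our results concern near-global maximizers. An algorithm started at PCA may stop elsewhere, as Remark 1 suggests. We prove that the binary loading diverges, but not that the supremum is unattained at finite $n$. We do not treat a growing number of discrete variables, or the exact gain from several extra factors.

## Supplementary Materials

### S.1. Preliminaries

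We write "whp" for "with probability tending to one". Constants $c,C>0$ do not depend on $n$.

The normal block is $\mathbf X=\mathbf 1\boldsymbol\mu^T+\mathbf H\mathbf B^T+\mathbf N$, where $\mathbf N=\mathbf f\mathbf a^T+(\varepsilon_{ij})$. Choose an orthonormal basis of $\mathbb R^{p-m}$ whose first vector is $\mathbf a/\|\mathbf a\|$ and whose next $q$ vectors span the columns of $\mathbf B$. If $\omega=0$, the first vector is any unit vector orthogonal to those columns. In this basis,
$$\mathbf N=(\sqrt{1+\omega}\,\mathbf y,\ \mathbf W),\qquad \mathbf f=(\sqrt\omega\,\mathbf y+\mathbf y')/\sqrt{1+\omega}.$$
The entries of $\mathbf y,\mathbf y',\mathbf W$ are independent standard normal, and independent of $\mathbf K$ and the discrete data. Let $\mathbf W_0$ be $\mathbf W$ without its first $q$ columns. Whp, $\|\mathbf N\|\le C\sqrt n$ and the smallest singular value of $\mathbf K$ is at least $c\sqrt n$.

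The losses are convex in $\theta$ and satisfy
$$\lambda_j(x,\theta)\ge(1-2x)\theta-C\quad\text{for }x\in\{0,1\},\tag{S1}$$
$$1+x+\lambda_j(x,\theta')\le e^{C|\theta-\theta'|}\{1+x+\lambda_j(x,\theta)\}.\tag{S2}$$
The first follows from $\nu_j(\theta)\ge\theta_+$. The second follows from $|\partial_\theta\lambda_j|\le C(1+x+\lambda_j)$. For binomial variables the derivative is bounded. For Poisson variables, use $\lambda_j\ge(1-e^{-1})e^\theta-x$.

Put $r(\mathcal S)=\frac12\|\mathbf X-P_{\mathcal S}\mathbf X\|_F^2$. Let $\mathcal S_0$ minimize $r$ over $(q+1)$-dimensional spaces containing $\mathbf 1$, and put $r_0=r(\mathcal S_0)$. Comparison with the span of $\mathbf K$ gives $r_0\le\frac12\|\mathbf N\|_F^2$.

**Lemma 1.** Fix $k$. Whp, every space $\mathcal S\ni\mathbf 1$ of dimension at most $k+1$ satisfies
$$r(\mathcal S)\ge\tfrac12\|\mathbf N\|_F^2+cp\|\mathbf K-P_{\mathcal S}\mathbf K\|_F^2-Cn.$$

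*Proof.* The matrix $\mathbf A=(\mathbf I-P_{\mathcal S})\mathbf H\mathbf B^T$ has rank at most $q$. Therefore
$$2r(\mathcal S)\ge\|\mathbf A\|_F^2-2\sqrt q\,\|\mathbf A\|_F\|\mathbf N\|+\|\mathbf N\|_F^2-(k+1)\|\mathbf N\|^2\ge\tfrac12\|\mathbf A\|_F^2+\|\mathbf N\|_F^2-Cn.$$
Now apply (C2). ∎

Consequently, whp any fit with at most $k$ factors and $l(\Theta)\ge-r_0-C'n$ satisfies
$$\|\widetilde{\mathbf K}-\mathbf K\|_F\le C_0,\qquad\Lambda(\Theta)\le C_0n,\qquad\text{where }\widetilde{\mathbf K}=P_{\mathcal S}\mathbf K.\tag{S3}$$
Then $\widetilde{\mathbf K}$ has full rank and first column $\mathbf 1$. Since $\widetilde{\mathbf K}^T\mathbf u=\mathbf K^T\mathbf u$ for $\mathbf u\in\mathcal S$, we have an orthogonal decomposition
$$\mathcal S=\operatorname{span}(\widetilde{\mathbf K})\oplus\mathcal V,\qquad \mathbf K^T\mathbf u=0\ \text{ and }\ \mathbf X^T\mathbf u=\mathbf N^T\mathbf u\ \text{ for }\mathbf u\in\mathcal V.\tag{S4}$$
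Likewise, $\mathbf K_0=P_{\mathcal S_0}\mathbf K$ spans $\mathcal S_0$ and satisfies $\|\mathbf K_0-\mathbf K\|_F\le C$ whp.

### S.2. Three Lemmas

Let $\mathbf g$ be a further independent standard normal vector, and put $\mathbf z_i=(g_i,y_i,y_i')^T$. The law of $(\boldsymbol\kappa_i,\mathbf x_i,\mathbf z_i)$, with $\mathbf x_i=(x_{ij})_{j\le m}$, does not depend on $n$. We may thus realize these vectors as one iid sequence, with generic copy $(\boldsymbol\kappa,\mathbf x,\mathbf Z)$.

Call $(\widetilde{\mathbf K},\mathbf u,\vartheta)$ *admissible* if $\|\mathbf u\|^2\le n$, the $n\times m$ matrix $\vartheta$ has columns in $\operatorname{span}(\widetilde{\mathbf K},\mathbf u)$, and the two inequalities in (S3) hold with $\Lambda(\vartheta)$. Its *summary* is $(t,\mathbf z,\mathsf P)$, where
$$t=\mathcal E-\Lambda(\vartheta)/n,\qquad \mathbf z=(z_1,z_2,z_3)^T=n^{-1}\sum_iu_i\mathbf z_i,$$
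and $\mathsf P$ is the empirical distribution of $\mathbf u$. We give distributions the Lévy–Prokhorov metric.

**Lemma 2.** Almost surely, for every sequence of admissible triples there are variables $U_n$ with $EU_n^2\le1$ such that $t\le J(U_n)+o(1)$, $\mathbf z-E(U_n\mathbf Z)\to0$, and the distance from $\mathsf P$ to the law of $U_n$ tends to zero. If $\mathbf u=0$, we may take $U_n=0$.

*Proof.* Empirical distributions converge almost surely in the quadratic Wasserstein metric. We can therefore couple a uniform index $I\in\{1,\dots,n\}$ with $(\boldsymbol\kappa,\mathbf x,\mathbf Z)$ so that
$$E\{\|\tilde{\boldsymbol\kappa}_I-\boldsymbol\kappa\|^2+\|\mathbf x_I-\mathbf x\|^2+\|\mathbf z_I-\mathbf Z\|^2\}\to0.$$
For some $\epsilon_n\to0$, the event $\mathcal G=\{\mathbf x_I=\mathbf x,\ \|\tilde{\boldsymbol\kappa}_I-\boldsymbol\kappa\|\le\epsilon_n\}$ has probability tending to one.

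Write $\vartheta_{ij}=\boldsymbol\beta_j^T\tilde{\boldsymbol\kappa}_i+d_ju_i$, taking $d_j=0$ if $\mathbf u=0$. For $\pi\in[-1,1]^m$, put $\boldsymbol\beta=\sum_j\pi_j\boldsymbol\beta_j$ and $d=\sum_j\pi_jd_j$. We claim that
$$\|\boldsymbol\beta\|\le C(1+|d|).\tag{S5}$$
Let $\mathcal A$ be the event that $1-2x_j=\operatorname{sgn}(\pi_j)\operatorname{sgn}(\boldsymbol\beta^T\boldsymbol\kappa)$ for all $j$, with $\operatorname{sgn}(0)=1$. Its probability given $\boldsymbol\kappa$ is bounded below. On $\mathcal A\cap\mathcal G$, nonnegativity of the losses and (S1) give
$$\sum_j\lambda_j(x_{Ij},\vartheta_{Ij})\ge\sum_j|\pi_j|\lambda_j(x_j,\vartheta_{Ij})\ge|\boldsymbol\beta^T\boldsymbol\kappa|-\epsilon_n\|\boldsymbol\beta\|-|d||u_I|-C.$$
Taking expectations and using (C1) gives $C_0\ge\{c-o(1)\}\|\boldsymbol\beta\|-|d|-C$. This proves (S5).

Relabel so that $|d_1|$ is largest. Put $\boldsymbol\alpha_0=0$ if $|d_1|\le1$, and $\boldsymbol\alpha_0=\boldsymbol\beta_1/d_1$ otherwise. Put $\boldsymbol\alpha_j=\boldsymbol\beta_j-d_j\boldsymbol\alpha_0$. All of $\boldsymbol\alpha_0,\dots,\boldsymbol\alpha_m$ are bounded. To see this, apply (S5) to a single column, and to column $j$ minus $d_j/d_1$ times column 1.

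Now define
$$V=(u_I+\boldsymbol\alpha_0^T\tilde{\boldsymbol\kappa}_I)1_{\mathcal G},\qquad U=V-\boldsymbol\alpha_0^T\boldsymbol\kappa.$$
The predictor $\boldsymbol\alpha_j^T\boldsymbol\kappa+d_jV$ is within $C\epsilon_n$ of $\vartheta_{Ij}$ on $\mathcal G$, and is bounded off $\mathcal G$. By (S2), the total expected loss of these predictors is at most $\Lambda(\vartheta)/n+o(1)$. Hence $J(U)=J(V)\ge t-o(1)$.

Also, $U-u_I1_{\mathcal G}\to0$ in $L^2$. The remaining assertions follow for $U_n=U/\max(1,\|U\|_2)$, using the Cauchy–Schwarz inequality. ∎

In the next two lemmas, $\mathbf G$ is a standard normal $n\times p'$ matrix with $p'/n\to\gamma$. The first is a standard comparison. Montanari and Zhou (2022) combined such comparisons with Wasserstein bounds in projection pursuit.

**Lemma 3.** Uniformly over deterministic families of unit vectors $\mathbf e_\tau$ and numbers $A_\tau$ with $\sup_\tau A_\tau<\infty$,
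$$\sup_\tau\{A_\tau+\tfrac12\|\mathbf G^T\mathbf e_\tau\|^2\}\le\sup_\tau\{A_\tau+\tfrac12(\sqrt{p'}+\mathbf g^T\mathbf e_\tau)^2\}+o_p(n).$$

*Proof.* Of two Gaussian processes with the same means, the one with larger mean squared increments has the larger expected supremum (Vitale 2000). For $s\ge0$, apply this to $A_\tau+s\,\mathbf e_\tau^T\mathbf G\mathbf v$ and $A_\tau+s(\mathbf g^T\mathbf e_\tau+\mathbf g'^T\mathbf v)$. Here $\mathbf v$ ranges over unit vectors and $\mathbf g'$ is an independent standard normal vector. We obtain
$$E\sup_\tau\{A_\tau+s\|\mathbf G^T\mathbf e_\tau\|\}\le E\sup_\tau\{A_\tau+s(\sqrt{p'}+\mathbf g^T\mathbf e_\tau)\}.$$
Both suprema are $s$-Lipschitz. For $s\le C\sqrt n$, they are within $O_p(\sqrt n)$ of their means.

Subtract $s^2/2$ and maximize over a grid in $[0,C\sqrt n]$ with mesh $\epsilon\sqrt n$. We always have $sv-s^2/2\le v^2/2$. For $0\le v\le\|\mathbf G\|$, equality holds up to $\epsilon^2n$ at some grid point whp. Let $\epsilon\to0$. ∎

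The next lemma supplies the reverse bound on convex cones. Montanari and Richard (2016) treated the orthant, and Amelunxen and Lotz (2014) asked about the sharpness of such bounds. The proof uses the conditioning idea of Bolthausen (2014) and Bayati and Montanari (2011).

**Lemma 4.** Let $\mathcal K\ne\{0\}$ be a closed convex cone in $\mathbb R^n$ with projection $\Pi$, and put $D=E\|\Pi\mathbf g\|^2$. Uniformly in $\mathcal K$,
$$\max_{\mathbf u\in\mathcal K,\ \|\mathbf u\|=1}\|\mathbf G^T\mathbf u\|\ge\sqrt{p'}+\sqrt D-o_p(\sqrt n).$$

*Proof.* Fix $\epsilon\in(0,1)$ and a unit vector $\mathbf u_1\in\mathcal K$. If $D\le\epsilon^2n$, this vector gives the bound up to $\epsilon\sqrt n$. Otherwise define
$$\eta(\mathbf g)=(\Pi\mathbf g+\epsilon\sqrt D\,\mathbf u_1)/\sigma\in\mathcal K,$$
where $\sigma$ makes $E\|\eta(\mathbf g)\|^2=1$. Since $\mathbf u_1^T\Pi\mathbf g\ge\mathbf u_1^T\mathbf g$, we have $(1+\epsilon^2)D\le\sigma^2\le(1+\epsilon)^2D$.

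*A contraction.* The map $\Pi$ is the 1-Lipschitz gradient of a convex function. Its Jacobian is therefore symmetric with eigenvalues in $[0,1]$ almost everywhere. Gaussian integration by parts gives
$$E\|\nabla\Pi\|_F^2\le E\operatorname{tr}\nabla\Pi=E\,\mathbf g^T\Pi\mathbf g=D.$$
Let $\mathbf g,\tilde{\mathbf g}$ be jointly normal standard vectors with cross-covariance $\varrho\mathbf I$. The Hermite expansion and $1-\varrho^k\le k(1-\varrho)$ yield
$$E\|\eta(\mathbf g)-\eta(\tilde{\mathbf g})\|^2\le2(1-\varrho)/(1+\epsilon^2).$$

Fix $T$. Take independent standard normal vectors $\mathbf g_1,\dots,\mathbf g_T$, and put $\mathbf g(\alpha)=\sum_s\alpha_s\mathbf g_s$. The map $\eta$ is $(\epsilon\sqrt n)^{-1}$-Lipschitz. Gaussian concentration and a finite net give, uniformly over unit vectors $\alpha,\alpha'\in\mathbb R^T$,
$$\begin{gathered}\|\eta(\mathbf g(\alpha))\|=1+o_p(1),\qquad \mathbf g(\alpha)^T\eta(\mathbf g(\alpha))=D/\sigma+o_p(\sqrt n),\\ \|\eta(\mathbf g(\alpha))-\eta(\mathbf g(\alpha'))\|\le(1+\epsilon^2)^{-1/2}\|\alpha-\alpha'\|+o_p(1).\end{gathered}\tag{S6}$$

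*Revealing the matrix.* We build orthonormal sequences $\mathbf e_k$ and $\mathbf v_k$, starting from $\mathbf e_1=\mathbf u_1$. Suppose $\mathbf G^T\mathbf e_s$ and $\mathbf G\mathbf v_s$ have been revealed for $s<k$, and $\mathbf e_k$ is determined by the past. The compression of $\mathbf G$ to the orthogonal complements of these earlier vectors is conditionally standard normal.

Write the component of $\mathbf G^T\mathbf e_k$ orthogonal to $\mathbf v_1,\dots,\mathbf v_{k-1}$ as $\chi_k\mathbf v_k$, with $\|\mathbf v_k\|=1$ and $\chi_k=\sqrt{p'}+O_p(1)$. Then $\mathbf e_s^T\mathbf G\mathbf v_k$ is zero for $s<k$ and equals $\chi_k$ for $s=k$. The rest of $\mathbf G\mathbf v_k$ is a fresh standard normal vector in $\{\mathbf e_1,\dots,\mathbf e_k\}^\perp$. Complete it with $k$ independent normal coordinates to obtain $\mathbf g_k$, independent of the past. Thus
$$\mathbf G\mathbf v_k=\sqrt{p'}\,\mathbf e_k+\mathbf g_k+O_p(1),\tag{S7}$$
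with the error measured in Euclidean norm.

Given the unit vector $\mathbf u_k=\sum_{s\le k}\alpha^k_s\mathbf e_s$, let $\mathbf u_{k+1}\in\mathcal K$ be $\eta(\mathbf g(\alpha^k))$ normalized to unit length. Choose $\mathbf e_{k+1}$ so that $\mathbf u_{k+1}\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{k+1})$.

*Conclusion.* Since $\|\alpha^k-\alpha^{k-1}\|=\|\mathbf u_k-\mathbf u_{k-1}\|$, (S6) shows that successive differences contract. For $T$ large, depending only on $\epsilon$, we get $\|\mathbf u_{T+1}-\mathbf u_T\|\le\epsilon$ whp. For the unit vector $\mathbf v=\sum_s\alpha_s^T\mathbf v_s$, (S6) and (S7) give
$$\mathbf u_{T+1}^T\mathbf G\mathbf v\ge(1-\epsilon)\sqrt{p'}+\sqrt D/(1+\epsilon)-o_p(\sqrt n).$$
Let $\epsilon\to0$. ∎

### S.3. Proof of Theorem 1

Define
$$\Psi(t,\mathbf z)=wt+\tfrac12(\sqrt\gamma+z_1)^2+\tfrac12(1+\omega)z_2^2.$$
Its maximum over $\|\mathbf z\|=\rho$ is $wt+F(\rho)$. Every maximizer satisfies
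$$z_3=0,\qquad\omega z_2^2/(1+\omega)=R^2(\rho).\tag{S8}$$
Also, $F'(\rho)=\max\{\sqrt\gamma+\rho,(1+\omega)\rho\}$, so $F$ is strictly increasing and convex.

Let $\mathcal R$ be the closure of the set of points $(t,E(U\mathbf Z),\text{law of }U)$ with $EU^2\le1$ and $-C_0\le t\le J(U)$. It is compact. By rotation invariance of $\mathbf Z$, $\max_{\mathcal R}\Psi=\Gamma$.

*Step 1: the fit with $q$ factors.* Use the space $\mathcal S_0$, and give the discrete variables their true coefficients on $\mathbf K_0$. For bounded predictors, replacing $\mathbf K$ by $\mathbf K_0$ changes the loss by at most
$$C\sum_i\sum_{j\le m}(1+x_{ij})\|\boldsymbol\kappa_{0i}-\boldsymbol\kappa_i\|=O_p(\sqrt n).\tag{S9}$$
Hence $L_q\ge-r_0-wn\mathcal E-o_p(n)$. Conversely, near-maximizers satisfy (S3). Lemma 2 with $\mathbf u=0$ bounds their overfit by $J(0)+o_p(1)=o_p(1)$. Therefore
$$L_q=-r_0-wn\mathcal E+o_p(n).\tag{S10}$$

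*Step 2: upper bound.* By (S3) and (S4), a fit with $q+1$ factors and $l(\Theta)\ge L_q-n$ gives an admissible triple with $\|\mathbf u\|^2=n$. Since $r(\operatorname{span}\widetilde{\mathbf K})\ge r_0$, uniformly over such fits,
$$l(\Theta)-L_q\le n\{wt+\tfrac12(1+\omega)z_2^2\}+\|\mathbf W^T\mathbf u\|^2/(2n)+o_p(n).$$
The family of all admissible triples with $\|\mathbf u\|^2=n$ does not depend on $\mathbf W$ or $\mathbf g$. Neither does its subfamily defined by $(t,z_2,z_3,\mathsf P)\in\mathcal F$, for a fixed closed set $\mathcal F$.

Apply Lemma 3 to this subfamily, conditionally on the other variables. The right side above is then at most $n\sup\Psi(t,\mathbf z)+o_p(n)$, with the supremum over the subfamily. By Lemma 2, the distance from summaries to $\mathcal R$ tends to zero uniformly. Compactness now shows that, over the fits in this subfamily,
$$l(\Theta)-L_q\le n\max\{\Psi(t,\mathbf z):(t,\mathbf z,\mathsf P)\in\mathcal R,\ (t,z_2,z_3,\mathsf P)\in\mathcal F\}+o_p(n).\tag{S11}$$
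If the set on the right is empty, so is the subfamily whp. Taking no restriction gives $L_{q+1}-L_q\le n\Gamma+o_p(n)$.

*Step 3: lower bound.* Fix $\epsilon\in(0,1)$. Start with a nearly optimal $U$ in (4), with $E(ZU)\ge0$, and nearly optimal coefficients $(\boldsymbol\beta_j,d_j)$. Set $U$ to zero where it is very large, and add a small positive multiple of $\operatorname{sgn}Z$. These changes affect the expected loss and the correlation with $Z$ arbitrarily little. Then subtract the projection on $\boldsymbol\kappa$ and rescale. This is absorbed by the coefficients and does not reduce the correlation.

We may thus assume that $|U|\le T$, $EU^2=1$, $E(U\boldsymbol\kappa)=0$ and $\rho=E(ZU)>0$. We may also choose $z_1\ge0$ and $z_2>0$ with $z_1^2+z_2^2=\rho^2$ so that
$$\Psi(t,\mathbf z)\ge\Gamma-\epsilon,\qquad t=\mathcal E-\sum_jE\lambda_j(x_j,\boldsymbol\beta_j^T\boldsymbol\kappa+d_jU).$$

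Let $\mathcal C$ be the set of $\mathbf u\in\mathbb R^n$ satisfying
$$\mathbf K^T\mathbf u=0,\qquad\|\mathbf u\|_\infty\le T+1,\qquad \mathbf y^T\mathbf u\ge(1-\epsilon)z_2\max(n,\sqrt n\|\mathbf u\|),$$
$$\sum_i\sum_{j\le m}\lambda_j(x_{ij},\boldsymbol\beta_j^T\boldsymbol\kappa_i+d_ju_i)\le n(\mathcal E-t+\epsilon).$$
This set is compact and convex, excludes zero, and is independent of $\mathbf W_0$. It generates a closed convex cone $\mathcal K$.

To bound $D$ for this cone, take an independent $Z'\sim N(0,1)$ and set $g=(z_1Z+z_2Z')/\rho$ and $y=(z_2Z-z_1Z')/\rho$. On an enlarged space, extend the data to iid copies $(\boldsymbol\kappa_i,\mathbf x_i,y_i,g_i,U_i)$ of $(\boldsymbol\kappa,\mathbf x,y,g,U)$. Let $\mathbf u^\circ$ be the residual of $(U_i)$ after regression on $\mathbf K$. It differs from $(U_i)$ by $o_p(1)$ in the maximum norm. By the law of large numbers, $\mathbf u^\circ\in\mathcal C$ whp, and
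$$\|\Pi\mathbf g\|\ge\mathbf g^T\mathbf u^\circ/\|\mathbf u^\circ\|=\sqrt n\{z_1+o_p(1)\}.$$
The vector $\mathbf g$ is independent of $\mathcal K$, and $\|\Pi\mathbf g\|$ is 1-Lipschitz. Hence $\sqrt D\ge\sqrt n\{z_1-o_p(1)\}$. Lemma 4 provides $\mathbf u\in\mathcal C$ with
$$\|\mathbf W_0^T\mathbf u\|/\|\mathbf u\|\ge\sqrt n\{\sqrt\gamma+z_1-o_p(1)\}.$$

Take $\mathcal S=\mathcal S_0+\mathbb R\mathbf u$, and let $\mathbf e$ be the unit vector along $\mathbf u-P_{\mathcal S_0}\mathbf u$. Because $\mathbf K_0^T\mathbf u=(\mathbf K_0-\mathbf K)^T\mathbf u$, we have $\|\mathbf e-\mathbf u/\|\mathbf u\|\|=O_p(n^{-1/2})$. Using $\mathbf e\perp\mathbf 1$ and discarding the coordinates along $\mathbf B$,
$$2\{r_0-r(\mathcal S)\}=\|\mathbf X^T\mathbf e\|^2\ge(1+\omega)(\mathbf y^T\mathbf e)^2+\|\mathbf W_0^T\mathbf e\|^2.$$
The right side is at least $n\{(1+\omega)(1-\epsilon)^2z_2^2+(\sqrt\gamma+z_1)^2-o_p(1)\}$.

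Fit the normal columns by least squares on $\mathcal S$, and discrete column $j$ by $\mathbf K_0\boldsymbol\beta_j+d_j\mathbf u$. By (S9), the discrete loss is at most $n(\mathcal E-t+\epsilon)+o_p(n)$. With (S10), this gives
$$L_{q+1}-L_q\ge n\{\Gamma-(2+w+\omega)\epsilon\}-o_p(n).$$
Let $\epsilon\to0$. ∎

The proof also locates the estimator.

**Proposition 1.** For every $\epsilon>0$ there is $\epsilon'>0$ such that, whp, every fit with $q+1$ factors and $l(\Theta)\ge L_{q+1}-\epsilon'n$ has $(t,z_2,z_3,\mathsf P)$ within $\epsilon$ of the same coordinates of a maximizer of $\Psi$ on $\mathcal R$. Its recovery is $(\sqrt\omega z_2+z_3)^2/(1+\omega)+o_p(1)$.

*Proof.* Apply (S11) with $\mathcal F$ the set of points at distance at least $\epsilon$ from those coordinates of all maximizers. The maximum in (S11) is then smaller than $\Gamma$, and Theorem 1 gives the first claim. For the second, use (S4) and the formula for $\mathbf f$. Since $\|\widetilde{\mathbf K}^T\mathbf f\|=O_p(\sqrt n)$, the projection of $\mathbf f$ on $\operatorname{span}(\widetilde{\mathbf K})$ has norm $O_p(1)$. ∎

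### S.4. Proof of Theorem 2

**Lemma 5.** Uniformly over $U\in\mathcal U$, $J(U)\le\{1+o(1)\}(1-\rho)$ as $\rho=\rho(U)\to1$. Consequently, $J(U)\le C\{1-\rho(U)\}$ on $\mathcal U$.

*Proof.* Take $E(ZU)=\rho$, so that $\|U-Z\|_2^2\le2(1-\rho)$. Let $m_j$ and $v_j$ be the mean and variance of $x_j$ given $\boldsymbol\kappa$, and put $\xi_j=x_j-m_j$. Let $\zeta$ be $Z$ clipped to $[-T,T]$. Define
$$\alpha_j=\frac{E(\xi_jU)}{E(v_j\zeta U)},\qquad m_j'=m_j+\alpha_jv_j\zeta.$$
As $\rho\to1$, the numerator tends to zero and the denominator to $Ev_j\,E(\zeta Z)>0$.

The residual $x_j-m_j'$ is orthogonal to $\boldsymbol\kappa$ and $U$. Let $\nu_j^*$ be the convex conjugate of $\nu_j$. For any $\theta=\boldsymbol\beta^T\boldsymbol\kappa+dU$,
$$E\{x_j\theta-\nu_j(\theta)\}=E\{m_j'\theta-\nu_j(\theta)\}\le E\nu_j^*(m_j').$$
At the true parameter, the left side equals $E\nu_j^*(m_j)$. Expand $\nu_j^*(m_j')$ around $m_j$. The linear term has mean zero, and the second derivative at $m_j$ is $1/v_j$. Hence
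$$J(U)\le\frac{1+o(1)}2\,\frac{E\zeta^2}{\{E(\zeta Z)\}^2}\sum_j\frac{\{E(\xi_jU)\}^2}{Ev_j}.$$
The variables $Z,\xi_1,\dots,\xi_m$ are orthogonal, so the sum is at most $1-\rho^2$ by Bessel's inequality. Let $T\to\infty$. The last assertion follows because $J\le\mathcal E$. ∎

Lemma 5 shows that $\gamma_c<\infty$, and that $t\le C(1-\|\mathbf z\|)$ on $\mathcal R$.

(i) By the definition of $\gamma_c$ and $F'(\rho)\ge\sqrt\gamma+\rho$, on $\mathcal R$ we have
$$\Psi(t,\mathbf z)\le F(1)-(\sqrt\gamma-\sqrt{\gamma_c})(1-\|\mathbf z\|).$$
The choice $U=Z$ attains $F(1)$. Every maximizer therefore has $\|\mathbf z\|=1$ and $t=0$. Its distribution is $N(0,1)$, since $\|U-Z\|_2^2\le2\{1-E(ZU)\}$. Apply Proposition 1 and (S8).

(ii) For $\omega\le\sqrt\gamma$, $F$ does not depend on $\omega$, and the definition of $\gamma_c$ gives $\Gamma-F(1)=2\epsilon_0>0$. By continuity, $\Gamma-F(1)\ge\epsilon_0$ for all $\omega\le\omega_1$, for some $\omega_1>\sqrt\gamma$. Every maximizer then has $t\ge\epsilon_0/w$, and so $\|\mathbf z\|\le1-\epsilon_0/(Cw)$.

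Decrease $\omega_1$, keeping it above $\sqrt\gamma$, until $\omega_1\{1-\epsilon_0/(Cw)\}\le\sqrt\gamma$. Then $R^2(\|\mathbf z\|)=0$ at every maximizer. Apply Proposition 1 and (S8), with $t_1=\epsilon_0/(2w)$.

(iii) Put $s=2x_j-1$ and $U=Z+s(s\boldsymbol\beta^T\boldsymbol\kappa-sZ)_++\epsilon s$. Then $s(U-\boldsymbol\beta^T\boldsymbol\kappa)>0$, so the loss of variable $j$ can be made arbitrarily small. Thus $J(U)\ge\mathcal E_j$.

The variable $sZ$ is standard normal and independent of $(s,\boldsymbol\kappa)$. Hence $\|U-Z\|_2^2$ can be made arbitrarily close to $\delta_j\le1/2$. After normalizing $U$, we get $\Gamma\ge w\mathcal E_j+F(\sqrt{1-\delta_j})$, and Lemma 5 shows that $\delta_j>0$. Taking $\omega=0$ and comparing with (i) proves the bound. For $w=1$, it is positive when $\mathcal E_j>1/4$.

Suppose now that $\mathbf b_j=0$. Take $U\sim N(0,1)$ with $\{U>\tau\}=\{x_j=1\}$, for the appropriate quantile $\tau$. Given $x_j$, couple $U$ optimally with $Z\sim N(0,1)$, independently of the other variables. By Talagrand (1996), the squared quadratic Wasserstein distance to $N(0,1)$ is at most twice the relative entropy. Therefore $\rho=E(ZU)$ satisfies
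$$0<2(1-\rho)=E(U-Z)^2\le2\mathcal E_j.$$
In particular $\rho>0$, so $s(\rho U-\rho\tau)\ge0$. It follows that
$$\delta_j\le E(\rho U-Z)^2=1-\rho^2<2(1-\rho)\le2\mathcal E_j.\qquad∎$$

### S.5. Proof of Theorem 3

**Lemma 6.** In the setting of Theorem 3, every $U\in\mathcal U$ satisfies
$$J(U)\le\log2\cdot\min[1,\ (2+\sqrt2)\{1-\rho(U)\}].$$

*Proof.* Write $\rho=\rho(U)$ and $\Delta=1-\rho^2$. Since $J\le\log2$, we may assume $\Delta<1/2$. Fix $\theta=\boldsymbol\beta^T\boldsymbol\kappa+dU$. Changing the signs of $U$ and $Z$ if necessary, assume $d\ge0$ and $E(ZU)=\rho$. Put $s=2x_1-1$ and $Y=-sZ$. Then $Y$ is standard normal, and $Y,s,\boldsymbol\kappa$ are independent.

Let $\operatorname{ent}(v)$ be the binary entropy. For $v\in[0,1]$ and real $u$,
$$\log(1+e^u)\ge vu+\operatorname{ent}(v),\qquad\operatorname{ent}(v)\ge4v(1-v)\log2.$$
The second inequality holds because $\log2-\operatorname{ent}(v)$ is a power series in $(2v-1)^2$ with nonnegative coefficients summing to $\log2$. For any $\phi=\phi(Y)\in[0,1]$, we have $E(s\phi\boldsymbol\kappa)=0$, and so
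$$E\log(1+e^{-s\theta})\ge4\log2\cdot E\{\phi(1-\phi)\}+d\,E(-s\phi U).\tag{S12}$$

Suppose that $E(\phi Y)\ge0$ and that $Q(\phi):=\{E(\phi Y)\}^2/E\phi^2\ge\Delta$. The angle between $-s\phi$ and $Z$ is $\arccos\sqrt{Q(\phi)}$. The angle between $Z$ and $U$ is at most $\arccos\rho$. Their sum is at most $\pi/2$, so the last term in (S12) is nonnegative. It therefore suffices to find such a $\phi$ with
$$E(2\phi-1)^2\le(2+\sqrt2)(1-\rho).\tag{S13}$$

Let $\phi_\tau=\min(Y_+/\tau,1)$, and let $\Phi$ be the normal distribution function. Direct integration gives, to six decimals,
$$E(\phi_1Y)=\Phi(1)-\tfrac12=0.341345,\qquad E\phi_1^2=\tfrac12-\Phi'(1)=0.258029,$$
$$E\{\phi_1(1-\phi_1)\}=\Phi'(0)-\Phi(1)+\tfrac12=0.057598,$$
$$E(Y-1)_+^2=2-2\Phi(1)-\Phi'(1)=0.075340.$$
Thus $Q_1:=Q(\phi_1)>0.4515$ and $E(2\phi_1-1)^2<0.7697$.

*Case $\Delta\le Q_1$.* Take $\phi=\frac12+\sqrt{\Delta/Q_1}\,(\phi_1-\frac12)$. Since $\|\phi_1\|_2>1/2$, we have $\|\phi\|_2\le\|\phi_1\|_2$, and so $Q(\phi)\ge\Delta$. Moreover,
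$$E(2\phi-1)^2\le1.705\,\Delta\le3.41(1-\rho),$$
which proves (S13).

*Case $Q_1<\Delta<1/2$.* The squared distance from $Y_+$ to the line spanned by $\phi_\tau$ is $\frac12-Q(\phi_\tau)$. It is at most $E(Y-\tau)_+^2$, which tends to zero. By continuity, some $\tau\ge1$ has $Q(\phi_\tau)=\Delta$. The ratio
$$\frac{4E\{\phi_\tau(1-\phi_\tau)\}}{E(Y-\tau)_+^2}=\frac{4\tau\int_0^1v(1-v)e^{\tau^2(1-v^2)/2}\,dv}{\int_0^\infty v^2e^{-\tau v-v^2/2}\,dv}$$
increases with $\tau$ and exceeds $3$ at $\tau=1$. Hence
$$E(2\phi_\tau-1)^2\le1-3(\rho^2-\tfrac12)\le1-(2+\sqrt2)(\rho-2^{-1/2})=(2+\sqrt2)(1-\rho).\qquad∎$$

Insert the bound of Lemma 6 into (4). The resulting function of $\rho$ is strictly increasing on $[0,2^{-1/2}]$ and convex on $[2^{-1/2},1]$. Its maximum is therefore at $2^{-1/2}$ or $1$, and the maximizer is unique when the two values differ.

The value at $1$ is attained by $U=Z$. For the other value, let $U^*=s(sZ)_+$. The normalized variable $U^*+\epsilon s$ has $J=\log2$, and its $\rho$ tends to $2^{-1/2}$ as $\epsilon\to0$. This proves the formula for $\Gamma$. At $\omega=0$, comparison with Theorem 2 gives $\gamma_c$. If $F(1)$ is strictly larger, the proof ends as in Theorem 2(i).

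Suppose the second value is strictly larger. Every maximizer on $\mathcal R$ then has $t=\log2$ and $\|\mathbf z\|=2^{-1/2}$. It is a limit of points generated by variables $U_k$ with $J(U_k)\to\log2$ and $\rho(U_k)\to2^{-1/2}$. Take coefficients whose loss tends to zero, and choose signs as in Lemma 6.

For each $\tau$, (S12) forces $E(s\phi_\tau U_k)>0$ for large $k$. Since $\tau\phi_\tau\to Y_+$ in $L^2$, we get $\liminf_kE(sY_+U_k)\ge0$. As $U^*=Z+sY_+$,
$$\liminf_kE(U^*U_k)\ge2^{-1/2}=\|U^*\|_2.$$
Thus $\|U_k-\sqrt2U^*\|_2\to0$. The law of $\sqrt2U^*$ is the stated mixture. It is symmetric, so the sign choices do not matter.

Proposition 1 and (S8) now give the limits of the loss, the recovery and the empirical distribution. Finally, vanishing average loss implies that, for each $T$, $(2x_{i1}-1)\hat\theta_{i1}>T$ for all but $o_p(n)$ individuals. Each outcome has limiting frequency $1/2$. The sample variance of $(\hat\theta_{i1})$ therefore diverges, and it equals $\|\widehat{\mathbf b}_1\|^2$. ∎

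### S.6. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We show that the fits constructed in Steps 1 and 3 of Section S.3 have parameters bounded by a constant whp. The rows of $\mathbf K_0$ and the entries of $\mathbf u$ are bounded, and the discrete coefficients are fixed.

The constraint involving $\mathbf y$ gives $\|\mathbf u\|\ge c\sqrt n$, and $\mathbf u$ is nearly orthogonal to $\mathbf K_0$. The smallest singular value of $(\mathbf K_0,\mathbf u)$ is therefore at least $c\sqrt n$. Every column of $\mathbf X$ has norm at most $C\sqrt n$, so all least squares coefficients are bounded.

These fits come within an arbitrarily small multiple of $n$ of $L_q$ and $L_{q+1}$. This proves the first claim, and Proposition 1 gives the second. ∎

*Proof of Theorem 5.* If $k<q$, every space of dimension $k+1$ has $\|\mathbf K-P_{\mathcal S}\mathbf K\|_F^2\ge cn$. Lemma 1 and (S10) give $L_q-L_k\ge cnp$ whp. Since $g(n,p)\to0$, we have $\hat q\ge q$ whp. If $g_0<\Gamma$, Theorem 1 shows that (3) strictly prefers $q+1$ to $q$, so $\hat q>q$ whp.

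Now let $m\le1$ and $q<k\le k_{\max}$. Decompose the space of a near-maximizer as in (S4). The discrete column, if any, lies in $\operatorname{span}(\widetilde{\mathbf K})\oplus\mathbb R\mathbf u$ for some nonzero $\mathbf u\in\mathcal V$. Removing the other $k-q-1$ orthogonal directions of $\mathcal V$ increases $r$ by at most $\|\mathbf N\|^2/2$ each. Thus
$$L_k\le L_{q+1}+(k-q-1)\|\mathbf N\|^2/2.$$
For $\omega=0$, we have $\|\mathbf N\|^2/(2n)\le F(1)+o_p(1)\le\Gamma+o_p(1)$. Hence $L_k-L_q\le(k-q)n\Gamma+o_p(n)$, and $g_0>\Gamma$ implies $\hat q=q$ whp. ∎
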